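# Multiple Source Localization by Distributed Convex Intersection: A Sampling Theorem for Sensors Inside the Field

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the localization of an unknown number of sources from their superposed signal strengths. The sensors are scattered among the sources in a planar square field, the path-loss exponent is ν ≥ 2, and the source powers lie in a fixed range with a known lower bound. We replace each sensing ring by a convex set of power distributions that retains the inner disk of the ring. Suppose that every disk of radius L holds at most m sources. With exact readings, the sets intersect in the true distribution alone, for every sensor layout whose spacing is below a constant times L/(m^{3/2} log 2m). A spacing of order L/m suffices when the sources leave empty disks of radius comparable to L throughout the field. No minimum separation is required, and the total number K of sources enters only for ν = 2, through a factor of at most √(1 + log K). No method can improve the order L/m in the worst case. For even ν, this order also suffices for uniqueness among all configurations obeying the same local bound. Recovery is stable under small bounded noise, with amplification exp(O(m log 2m)). The running averages of a distributed projection algorithm converge weakly to the sources, up to an error proportional to the noise, over doubly stochastic, uniformly jointly connected networks.**

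***Index Terms*—Multiple source localization, wireless sensor networks, distributed algorithms, intersection computation, sampling theorem.**

## I. Introduction

A signal strength reading confines a single source of known power to a ring around the sensor. Localization can therefore be treated as intersection computation [1]–[3]. Zhang, Lou, Hong and Xie [1] gave a distributed algorithm that projects onto the inner and outer disks of the rings over a switching network, and they asked how to extend the approach to multiple sources. The difficulty is that a sensor then measures only the sum of the contributions of all sources.

Existing methods for multiple sources fall mainly into two classes. The first maximizes a non-convex likelihood by search or by expectation-maximization [4], [5]. Exhaustive search is exponential in the number of sources, and local iterations may stop at a local optimum. The second estimates a sparse power map on a grid by convex optimization [6], [7]. This class has a basic obstacle when the sensors lie inside the field and the grid is refined. Any readings can be explained by very weak sources next to the sensors, so neither nonnegativity nor minimization of the total power selects the true sources (Remark 2.3).

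Exact convex recovery is well studied for bounded kernels. Sampling theorems for separated sources are known for Gaussian blur [8], [9]. Positive sources need no separation under Chebyshev-type conditions [10]–[12]. In the plane, [11] recovers $K$ sources from $(2K+1)^2$ samples with a tensor-product structure. Local bounds on the number of sources were used for band-limited data in [13], [14]. None of these results covers the singular path-loss kernel sampled among the sources.

Here we show that the inner disks of [1] remove the obstacle. An inner disk remains free of sources however many are active, and this is a convex constraint on the power map. Our contributions are as follows.

1) The resulting convex intersection problem is exact and stable for every sensor layout that satisfies a local spacing condition (Theorem 4.1). For powers in a fixed range, $O(K\log^4K)$ uniformly random sensors localize $K$ uniformly random sources with high probability (Corollary 5.2).

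2) If at most $m$ sources lie in each disk of radius $L$, a spacing of order $L/m$ is necessary in the worst case (Theorem 4.2). For even exponents, including the free-space value $2$ and the two-ray value $4$, it is also sufficient for uniqueness within this class (Theorem 4.3). For powers in a fixed range, the convex method attains this order when the sources leave wide gaps, and otherwise loses at most a factor of order $\sqrt m\log 2m$. When $\nu=2$, it may lose a further factor $\sqrt{1+\log K}$.

3) Under the conditions of Theorem 4.1, a distributed alternating projection algorithm recovers the sources from any initial state, with the network assumptions of [1] (Theorem 4.4).

To our knowledge, this is the first global guarantee for gridless convex localization of multiple sources by signal strength sensors inside the field. The proofs use several classical ideas: reading moments from the Taylor series of a Riesz potential [15], polynomial majorants of Chebyshev–Markov type built from Kergin interpolation [16], and a discrete Remez inequality [17]. The lower bound adapts the Coxeter systems of lines of [18]. The new step is an estimate that combines the inner disks with the local source count, so that distant sources can be absorbed whatever their number.

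Section II formulates the problem, and Section III presents the algorithm and two lemmas. Section IV states the main results, Section V applies them, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

We identify $\mathbb R^2$ with $\mathbb C$ and write $B(x,t)$ for an open disk. For a measure $\tau$, let $\tau(f)=\int f\,d\tau$. The operator norm of the $k$th derivative of $f$ is $|\nabla^kf|$, and $(\sigma)_k=\sigma(\sigma+1)\cdots(\sigma+k-1)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\nu$ and may change from line to line.

### A. Topology of Sensor Network

There are $n$ sensors. At time $k$, sensor $i$ gives weight $a_{ij}(k)\ge0$ to the estimate of sensor $j$. The arc $(j,i)$ is present when this weight is positive.

*Assumption 1 (Weights):* Each matrix $A(k)=[a_{ij}(k)]$ is doubly stochastic with positive diagonal, and all positive weights are at least some $a_0>0$.

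*Assumption 2 (Connectivity):* For some $T$, the arcs of any $T$ consecutive times form a strongly connected graph.

*Lemma 2.1 ([19]):* Under Assumptions 1 and 2, there are $C_A>0$ and $\gamma\in(0,1)$ such that, for $k\ge l$, every entry of $A(k)\cdots A(l)$ is within $C_A\gamma^{k-l}$ of $1/n$.

### B. Sensing Area

The field $S$ is a closed axis-parallel square of side $D$. It contains $K\ge1$ sources, described by
$$\mu=\sum_{j=1}^KP_j\delta_{\rho_j},\qquad P<P_j\le\kappa P.$$
The sensors know $P$, but not $K$, the locations $\rho_j$ or the powers $P_j$. They occupy distinct points $s_i\in S$ that are not sources. The layout has *spacing* $h$ if every point of $S$ is within distance $h$ of a sensor.

After division by its gain, sensor $i$ reads
$$y_i=U_\mu(s_i)+\epsilon_i,\qquad U_\mu(s)=\int|x-s|^{-\nu}d\mu(x),\tag{1}$$
where $\nu\ge2$ and the noise bound $|\epsilon_i|\le\delta$ are known. Its inner disk is
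$$Y_i=B\big(s_i,\;(P/(y_i+\delta))^{1/\nu}\big).$$
Since $P|\rho_j-s_i|^{-\nu}<U_\mu(s_i)\le y_i+\delta$, no source lies in the closure of $Y_i$.

### C. Formulation

Fix a trust parameter $\xi\in[0,1]$. The *sensing set* $R_i$ consists of the finite nonnegative measures $\mu'$ on $S$ such that
$$\mu'(Y_i)=0,\qquad |U_{\mu'}(s_i)-y_i|\le\xi\delta.\tag{2}$$
This set is convex and depends only on the data of sensor $i$. We seek an element of $R_0=\bigcap_{i=1}^nR_i$.

For $\xi=1$ the problem is consistent, because $\mu\in R_0$. In that case, $P\delta_x\in R_i$ exactly when $x$ lies in the closed sensing ring of [1] for power $P$ and noise bound $\delta$. For $\xi<1$ the problem may be inconsistent.

*Definition 2.2:* Let $L\le D$ and let $m$ be a positive integer. A source configuration is *$(L,m)$-regular* if every closed disk of radius $L$ contains at most $m$ sources. It has *gap* $r$ if every axis-parallel square of side $L/20$ in $S$ contains an open disk of radius $r$ without sources.

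Regularity allows the sources to be arbitrarily close to one another. A gap satisfies $r\le L/40$. Every $(L,m)$-regular configuration has gap
$$r=L/(80\sqrt m),\tag{3}$$
as one sees by cutting the square into $(\lfloor\sqrt m\rfloor+1)^2>m$ equal squares.

We measure errors with *test functions*, meaning functions $f\in C^{2m}(\mathbb R^2)$ supported in a disk of radius $L$. Put
$$[f]=\max_{0\le k\le2m}L^k\sup|\nabla^kf|.$$

*Remark 2.3:* The inner disks cannot be dropped, however many sensors there are. Choose $x_i\in S$ at distance $t$ from $s_i$. As $t\to0$, the matrix $[t^\nu|x_j-s_i|^{-\nu}]$ tends to the identity. Hence any positive readings are reproduced exactly by positive sources at $x_1,\dots,x_n$ with total power $O(t^\nu)$.

## III. Distributed Algorithm and Preliminaries

### A. Algorithm

Sensor $i$ stores a power map $u_i(k)\in L^2(S)$. Let $\phi_i(x)=|x-s_i|^{-\nu}\mathbf 1_{S\setminus Y_i}(x)$, which is bounded and nonzero. Define the cone and the slab
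$$\mathcal Y_i=\{u\ge0:\ u=0\text{ on }Y_i\},\qquad \mathcal X_i=\{u:\ |\langle\phi_i,u\rangle-y_i|\le\xi\delta\}.$$
As in [1], [20], each sensor averages and then projects:
$$\begin{cases}v_i(k)=\sum_ja_{ij}(k)u_j(k),\\ w_i(k)=\Pi_{\mathcal Y_i}(v_i(k)),\\ u_i(k+1)=\Pi_{\mathcal X_i}(w_i(k)).\end{cases}\tag{4}$$
The first projection takes the positive part and erases the inner disk. The second adds a scalar multiple of $\phi_i$. The output is the running average $\bar u_i(k)=k^{-1}\sum_{l<k}u_i(l)$. The algorithm uses none of $K,L,m,r,\kappa$.

### B. Preliminary Results

The first lemma is a discrete Remez inequality of the kind studied in [17].

*Lemma 3.1:* Let $T(s)=\sum_{a+b\le d}\alpha_{ab}s^a\bar s^b$ be real-valued, with $d\ge1$, and let $B=\{|s|\le t\}$.

(i) $\sum|\alpha_{ab}|t^{a+b}\le C^d\max_B|T|$, where $C$ is absolute.

(ii) If every point of $B$ is within $t/(120d)$ of a finite set $Z$, then $\max_B|T|\le2\cdot6^d\max_{Z\cap B}|T|$.

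*Proof:* Take $t=1$ and $\max_B|T|=1$. We use the classical inequalities of Chebyshev and Bernstein [21].

(i) The $k$th angular Fourier coefficient of $T$ is $\sum_{a-b=k}\alpha_{ab}x^{a+b}$, which is bounded by $1$ for $x\in[-1,1]$. Its coefficients are therefore at most $(1+\sqrt2)^d$ in modulus.

(ii) Chebyshev's inequality on diameters gives $\max_{|s|\le1/2}|T|\ge4^{-d}$. Let $G=(1-|s|^2)^dT$, and let $s_*$ maximize $|G|$ on $B$. Then
$$(1-|s_*|^2)^d\ge|G(s_*)|\ge(3/16)^d,$$
so $|s_*|<0.91$. Bernstein's inequality on segments of half-length $1/20$ gives $|\nabla G|\le60d\,|G(s_*)|$ on $\{|s|\le0.95\}$. A point $z\in Z$ within $1/(120d)$ of $s_*$ thus satisfies $|T(z)|\ge|G(z)|\ge\frac12(3/16)^d$. ■

*Lemma 3.2:* Let $F\in C^{2m}(\mathbb R^2)$ have compact support, and let at most $m$ points of $\{|x|\le20\}$ be given. There is a real polynomial $Q$ of degree at most $2m$ such that $Q\ge F$ everywhere, $Q=F$ at the given points, and
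$$\max_{|x|\le1}|Q|\le\sum_{k=0}^{2m}\frac{21^k}{k!}\sup|\nabla^kF|.$$

*Proof:* Pad the list to $m$ points with copies of the origin, and repeat each point twice to obtain $b_1,\dots,b_q$, where $q=2m$. Micchelli's formula [16] states that
$$F(x)=\sum_{k=0}^{q-1}\int_{[b_1,\dots,b_{k+1}]}\nabla^kF\,(x-b_1,\dots,x-b_k)+\int_{[b_1,\dots,b_q,x]}\nabla^qF\,(x-b_1,\dots,x-b_q).$$
Here $\int_{[z_0,\dots,z_k]}$ integrates over the convex combinations of $z_0,\dots,z_k$, parametrized by the standard simplex of volume $1/k!$.

The sum is a polynomial of degree less than $q$. The last term is bounded in modulus by $(\sup|\nabla^qF|/q!)\prod_j|x-b_j|$. This bound is a polynomial because the nodes are doubled, and it vanishes at the nodes. Adding it to the sum gives $Q$. ■

## IV. Intersection Computation for Localization

Let $\Lambda=1$ if $\nu>2$, and $\Lambda=1+\log K$ if $\nu=2$.

*Theorem 4.1:* There are $c,C>0$, depending only on $\nu$, with the following property. In the model of Section II, let $\mu$ be $(L,m)$-regular with gap $r$. Suppose that the layout has spacing $h$, where
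$$h\le c\,r\min\left\{\frac1{m\log(L/r)},\ \frac1{(\kappa m\Lambda)^{1/\nu}}\right\},\qquad \delta\le\frac{P}{4h^\nu}.\tag{5}$$
Put $\Gamma=(L/r)^{Cm}L^\nu$. Then every finite nonnegative measure $\mu'$ on $S\setminus\bigcup_iY_i$ and every test function $f$ satisfy
$$|\mu'(f)-\mu(f)|\le\Gamma\,[f]\,\max_i|U_{\mu'}(s_i)-U_\mu(s_i)|.\tag{6}$$
In particular, the left side is at most $2\Gamma\delta[f]$ for $\mu'\in R_0$, and $R_0=\{\mu\}$ if $\delta=0$.

*Proof:* See Appendix A. ■

The competitor $\mu'$ need not be regular or even discrete. For fixed $\kappa$ and $\nu>2$, (3) shows that a spacing of order $L/(m^{3/2}\log2m)$ always suffices. When $r$ is comparable to $L$, the order $L/m$ suffices. The next theorem shows that the latter order is optimal, even if the number and the powers of the sources are known.

*Theorem 4.2:* Let $\nu\ge2$ and $m\ge1$, and let $D$ be any positive integer multiple of $3L$. There are a layout with spacing $CL/m$ and two different configurations that give the same exact readings. Both configurations are $(L,m)$-regular with gap $L/100$, and they have equally many sources, all of the same power.

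*Proof:* See Appendix B. ■

For even exponents, the order $L/m$ is sufficient for uniqueness without any condition on gaps or on the range of powers.

*Theorem 4.3:* Let $\nu\ge2$ be an even integer. There is $c>0$, depending only on $\nu$, such that the following holds for every layout with spacing $cL/m$. Two $(L,m)$-regular configurations with arbitrary positive powers and the same exact readings are equal.

*Proof:* See Appendix C. ■

The last theorem treats the consistent and inconsistent cases together.

*Theorem 4.4:* Under Assumptions 1 and 2 and the conditions of Theorem 4.1, algorithm (4) satisfies
$$\left|\int_Sf\,\bar u_i(k)\,dx-\mu(f)\right|\le[f]\Big(2\Gamma\delta+C'\big(k^{-1/4}+(1-\xi)\delta\big)\Big)$$
for all initial maps, all sensors $i$, all $k\ge1$ and all test functions $f$. The constant $C'$ depends on the problem instance, the network constants and the initial maps, but not on $k$, $\xi$ or $f$.

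*Proof:* See Appendix D. ■

## V. Examples and Discussion

### A. Separated Sources

*Corollary 5.1:* Suppose that the sources are more than $2L$ apart, with $L\le D$, and that $h\le cL(\kappa\Lambda)^{-1/\nu}$ and $\delta\le P/(4h^\nu)$. Let $\chi_j(x)=\chi((x-\rho_j)/L)$, where $\chi$ is a fixed smooth bump supported in the unit disk with $\chi(0)=1$. Then every $\mu'\in R_0$ satisfies
$$|\mu'(\chi_j)-P_j|\le CL^\nu\delta,\qquad\left|\int(x-\rho_j)\chi_j\,d\mu'\right|\le CL^{\nu+1}\delta.$$

*Proof:* Apply Theorem 4.1 with $m=1$ and $r=L/80$. ■

Thus, for small noise, the local power and its centroid have errors linear in $\delta$. If $\nu>2$, $\kappa$ is fixed and $K$ is comparable to $(D/L)^2$, a bounded number of sensors per source is enough.

### B. Random Sources and Sensors

*Corollary 5.2:* Place $K\ge16$ sources and $n\ge C_\kappa K\log^4K$ sensors independently and uniformly in the unit square, where $C_\kappa$ depends only on $\nu$ and $\kappa$. Let $\delta\le P$. With probability at least $1-1/K$, the conditions of Theorem 4.1 hold with $L=K^{-1/2}$, $m=O(\log K/\log\log K)$ and $\Gamma\le K^C$.

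*Proof:* Cover the field by at most $4K$ grid squares of side $L$. Each holds $j$ or more sources with probability at most $1/j!$, and a disk of radius $L$ meets a bounded number of them. So regularity holds with the stated $m$, except with probability $1/(2K)$.

Take $r$ from (3). Then $m\log(L/r)=O(\log K)$, which bounds $\Gamma$, and (5) holds for $h=c_\kappa K^{-1/2}\log^{-3/2}K$. The layout fails to have spacing $h$ with probability at most $16h^{-2}e^{-nh^2/16}\le1/(2K)$. ■

### C. Limitations

The constants in the proofs are conservative, and the bound on noise amplification is at least exponential in $m$. The sensors exchange functions rather than points, and Theorem 4.4 does not bound the communication cost. The path-loss law is assumed known and free of fading.

## VI. Conclusion

Ring intersection was extended to multiple sources by combining the inner disks with linear constraints on a power map. Under a local spacing condition, the convex intersection determines the sources, and a distributed projection algorithm finds them over switching topologies. For even exponents, the critical spacing for uniqueness was shown to have order $L/m$. Whether the convex method reaches this order for configurations without wide gaps remains open.

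## Appendix A
## Proof of Theorem 4.1

Rescale lengths so that $L=20$. Then $r\le1/2$, so factors $C^m$ can be absorbed into $r^{-Cm}$. Put
$$\tau=\mu'-\mu,\qquad\Delta=\max_i|U_\tau(s_i)|,\qquad q=2m.$$

*Step 1: The inner disks cover the middle of each gap.* Let $B(x_0,r)\subset S$ contain no source, and let $x\in B(x_0,r/2)$. Some sensor $s_i$ is within $h\le r/4$ of $x$, so it is at least $r/4$ from every source. At most $\min\{K,Cm4^j\}$ sources lie within $2^jL$ of it. Summing over these distances and using (5) gives
$$U_\mu(s_i)\le C\kappa Pm\Lambda r^{-\nu}\le\tfrac14Ph^{-\nu}.$$
Hence $y_i+\delta\le\frac34Ph^{-\nu}$, and $x\in Y_i$. Therefore $\tau$ vanishes on $B(x_0,r/2)$.

*Step 2: A local norm.* Write $\|g\|_E=\max_{k\le q}q^{-k}\sup_E|\nabla^kg|$, omitting $E$ when it is the plane. The Leibniz rule gives $\|fg\|_E\le2^q\|f\|_E\|g\|_E$. Define
$$N=\sup\{|\tau(f)|:\ f\in C^q\text{ is supported in a disk of radius }1,\ \|f\|\le1\}.$$
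This number is finite because $\tau$ is finite.

For $t\le1$, let $\omega_t$ be the convolution of $q$ copies of a smooth probability density, scaled to have support in $B(0,t/q)$, as in [22, Sec. 1.4]. Placing at most one derivative on each factor gives $\|\mathbf 1_E*\omega_t\|\le(C/t)^q$ for every measurable $E$. Convolving the indicators of the unit lattice squares with $\omega_{1/4}$ produces a partition of unity. Consequently, every $g\in C^q(\mathbb R^2)$ satisfies
$$|\tau(g)|\le C^qN\sum_{v\in\mathbb Z^2}\|g\|_{B(v,1)}.\tag{7}$$
It suffices to prove $N\le r^{-Cm}\Delta$, since (7) and rescaling then give (6).

Fix $f$ as in the definition of $N$. We may assume that its support meets $S$. Take a unit square in $S$ that meets this support, and move the origin to the center of a source-free disk of radius $r$ in that square. Then $\operatorname{supp}f\subset B(0,3.5)$, and $\tau$ vanishes on $B(0,r/2)$.

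*Step 3: The readings control the moments.* For integers $a,b\ge0$, put
$$\psi_{ab}(x)=|x|^{-\nu}x^{-a}\bar x^{-b},\qquad t_{ab}=\tau(\psi_{ab}),\qquad\sigma=\nu+a+b.$$
Differentiation in $x$ and $\bar x$ gives $|\nabla^k\psi_{ab}|\le(\sigma)_k|x|^{-\sigma-k}$. Since $(\sigma)_k/k!\le2^{\sigma+k}$,
$$q^{-k}|\nabla^k\psi_{ab}(x)|\le2^{\sigma+q}|x|^{-\sigma-k},\qquad k\le q.\tag{8}$$

Multiply $\psi_{ab}$ by $\mathbf 1_{\{|x|>3r/8\}}*\omega_{r/8}$. This cutoff vanishes on $B(0,r/4)$ and equals $1$ on the support of $\tau$. If $a+b\ge1$, then $\sigma\ge3$ and the sum in (7) converges. We obtain
$$|t_{ab}|\le r^{-Cm}(8/r)^{a+b}N,\qquad a+b\ge1.\tag{9}$$

For $|s|<r/2$, the binomial series gives
$$U_\tau(s)=\sum_{a,b\ge0}c_ac_b\,t_{ab}\,s^a\bar s^b,\qquad c_a=\frac{(\nu/2)_a}{a!}\ge1.\tag{10}$$
Also $\sum_{a+b=j}c_ac_b=(\nu)_j/j!\le2^{\nu+j}$. Let $T_d$ be the part of (10) of degree at most $d$, and let $\theta\le1/32$. By (9),
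$$|U_\tau(s)-T_d(s)|\le r^{-Cm}(16\theta)^dN,\qquad|s|\le\theta r.$$

Suppose that
$$h\le\theta r/(120d).\tag{11}$$
Lemma 3.1, applied with $Z$ the set of sensors, gives an absolute constant $C_0\ge1$ such that
$$\sum_{a+b\le d}|t_{ab}|(\theta r)^{a+b}\le C_0^d\big(\Delta+r^{-Cm}(16\theta)^dN\big).$$
Fix $\theta=1/(32C_0)$. Then
$$|t_{ab}|\le(\theta r)^{-a-b}\big(C_0^d\Delta+r^{-Cm}2^{-d}N\big),\qquad a+b\le d.\tag{12}$$

*Step 4: The moments control $\tau(f)$.* Let $p\ge q$ be an integer, and put $\beta=2p+\nu$ and $F=|x|^\beta f$. The constants in this step do not depend on $p$.

For $k\le q$ we have $|\nabla^k|x|^\beta|\le\beta^k|x|^{\beta-k}$, so $|\nabla^kF|\le3.5^\beta(\beta+q)^k$. At most $m$ sources lie in $\{|x|\le20\}$. Let $Q=\sum\alpha_{ab}x^a\bar x^b$ be the majorant of $F$ that Lemma 3.2 provides for these points. We have
$$\sum_{k\le q}\frac{(21(\beta+q))^k}{k!}\le168^qe^{(\beta+q)/8},\qquad3.5\,e^{1/8}<4.$$
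Thus Lemma 3.1(i) gives $\sum|\alpha_{ab}|\le C^q4^\beta$. Define
$$g=|x|^{-\beta}Q=\sum_{a+b\le q}\alpha_{ab}\,\psi_{p-a,p-b}.$$
Away from the origin, $g\ge f$, with equality at the sources in $\{|x|\le20\}$.

Let $\chi=\mathbf 1_{B(0,19)}*\omega_1$. The function $\chi(g-f)$ is nonnegative and vanishes at every source. Hence
$$\tau(\chi(g-f))=\mu'(\chi(g-f))\ge0.$$
Since $\chi f=f$, this says
$$\tau(f)\le\tau(g)-\tau((1-\chi)g).\tag{13}$$

The function $(1-\chi)g$ vanishes on $B(0,18)$. Outside this disk, (8) gives
$$q^{-k}|\nabla^kg(x)|\le C^q8^\beta|x|^{-(\beta-q)},\qquad k\le q.$$
As $\beta-q\ge3$, inequality (7) yields
$$|\tau((1-\chi)g)|\le C^q8^\beta16^{-\beta}N=C^q2^{-\beta}N.$$
Choose $p$ to be a sufficiently large fixed multiple of $q$, so that this is at most $N/4$. Then (13) becomes
$$\tau(f)\le C^q4^\beta\max_{a,b\le p}|t_{ab}|+N/4.\tag{14}$$

*Step 5: Absorption.* Take $d\ge2p$ and substitute (12) into (14). The resulting bound is uniform in $f$ and also applies to $-f$. Since $p\le Cm$,
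$$N\le r^{-C_1m}\big(C_0^d\Delta+2^{-d}N\big)+N/4,$$
where $C_1$ depends only on $\nu$. Choose $d=\lceil C_2m\log(1/r)\rceil$ with $C_2$ so large that $d\ge2p$ and $r^{-C_1m}2^{-d}\le1/4$. Condition (11) follows from (5) when $c$ is small. Therefore
$$N\le2r^{-C_1m}C_0^d\Delta\le r^{-Cm}\Delta,$$
which proves (6).

For $\mu'\in R_0$ we have $\Delta\le2\delta$. If $\delta=0$, then $\tau$ annihilates every test function, so $\mu'=\mu$. ■

## Appendix B
## Proof of Theorem 4.2

Take $3L=1$ and divide $S$ into unit cells with centers $v$. Let $\mu$ have sources of unit power at the points $v+\eta e^{2\pi\mathrm ij/m}$, $1\le j\le m$. Obtain $\mu'$ by rotating each polygon through $\pi/m$. For small $\eta$, both configurations are $(L,m)$-regular with gap $L/100$.

Expand the kernel about each center as in (10). After summing over the two polygons and subtracting, only the terms in which $a-b$ is an odd multiple of $m$ remain. Hence, as $\eta\to0$,
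$$\frac{U_\mu(s)-U_{\mu'}(s)}{4mc_m\eta^m}\longrightarrow V(s)=\sum_v\frac{\cos(m\arg(s-v))}{|s-v|^{m+\nu}},$$
locally uniformly away from the centers.

Define $\theta\in(0,1)$ by $2(1-\theta)/\theta^2=27/m$, and let $E_v=v+\theta[-\frac12,\frac12]^2$. For $s\in E_v$ and $k\in\mathbb Z^2\setminus\{0\}$,
$$|s-v-k|^2\ge|s-v|^2+(1-\theta)|k|^2\ge|s-v|^2\big(1+27|k|^2/m\big).$$
Bernoulli's inequality gives
$$\sum_{k\ne0}\big(1+27|k|^2/m\big)^{-(m+2)/2}\le\frac1{27}\sum_{k\ne0}|k|^{-3}<1.$$
Thus $V(s)$ has the sign of $\cos(m\arg(s-v))$ whenever $s\in E_v\setminus\{v\}$ and this cosine equals $\pm1$.

For $x\ne v$ in the cell of $v$, consider the arc
$$\left\{v+\frac{\theta(x-v)}{1+5/m}e^{\mathrm it}:\ |t|\le\pi/m\right\}.$$
It lies in $E_v$ and within $C/m$ of $x$. The cosine takes both values $\pm1$ on it, so $V$ changes sign there.

Let $x$ range over a finite $(1/m)$-net of $S$ that avoids the centers. For small $\eta$, the function $U_\mu-U_{\mu'}$ is continuous and changes sign on each of these finitely many arcs. Place a sensor at a zero on each arc. This layout has spacing $C/m$ and gives equal readings. ■

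## Appendix C
## Proof of Theorem 4.3

Take $L=1$ and write $\nu=2\lambda$. Suppose that the difference $\tau$ of the two configurations is nonzero. Every closed disk of radius $3$ contains at most $M=Cm$ of its atoms.

*Step 1: Cells whose boundaries avoid the atoms.* For every real $t$, we have $\int_1^2\log^+(1/|R-t|)\,dR\le2$. Averaging over $R$ therefore gives, for each $v\in\mathbb Z^2$, a radius $R_v\in[1,2]$ such that
$$\prod_{x\in\operatorname{supp}\tau}\min\{1,|s-x|\}\ge e^{-2M}\qquad\text{if }|s-v|=R_v.\tag{15}$$
Enumerate the disks $B(v,R_v)$, and remove from each the earlier ones. The resulting cells $E_v$ partition the plane. Their boundaries consist of arcs of bounded total length on which (15) holds.

Let $\tau_v$ be the restriction of $\tau$ to $E_v$, and put
$$N=\max_v\max_{a,b\le\lambda M}\big|\tau_v\big((x-v)^a(\bar x-\bar v)^b\big)\big|.$$
The Vandermonde determinant shows that $N>0$. Translate so that the maximum is attained at $v=0$.

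*Step 2: Complexification.* Define
$$U_v(s,t)=\int\frac{d\tau_v(x)}{(s-x)^\lambda(t-\bar x)^\lambda},\qquad W_v(s,t)=\prod_{x\in\operatorname{supp}\tau_v}(s-x)^\lambda(t-\bar x)^\lambda.$$
The sum $U=\sum_vU_v$ satisfies $U(s,\bar s)=U_\tau(s)$.

If $\tau_v$ has $k\ge1$ atoms, then $U_vW_v$ is a polynomial of degree at most $\lambda(k-1)$ in each of $s-v$ and $t-\bar v$. Expanding $U_v$ at infinity expresses its coefficients through the moments that define $N$, and bounds them by $C^mN$. In particular,
$$|U_v(s,t)|\le C^mN|s-v|^{-\lambda}|t-\bar v|^{-\lambda}\qquad\text{if }|s-v|,|t-\bar v|\ge4.\tag{16}$$

Let $J\ge16$, and let $C_J$ denote constants that may also depend on $J$. Put
$$W=\prod_{|v|\le3J}W_v,\qquad F=UW.$$
Then $F$ is holomorphic on the bidisk $|s|,|t|\le J$. For $|v|>3J$, inequality (16) and the Schwarz lemma give
$$|U_v(s,t)-U_v(0,0)|\le C_J^mN|v|^{-\nu-1}$$
on this bidisk, and these bounds are summable over $v$. The terms with $|v|\le3J$ contribute polynomials bounded by $C_J^mN$. Hence $F$ is a constant multiple of $W$ plus a holomorphic function bounded by $C_J^mN$.

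For $d\ge\deg W$, Cauchy's estimates now show that the Taylor polynomial $T_d$ of $F$ satisfies
$$|F-T_d|\le C_J^m(8/J)^dN,\qquad|s|,|t|\le4.\tag{17}$$

*Step 3: Sampling.* The cell $E_0$ meets $S$, so $S\cap B(0,4)$ contains a closed disk of radius $1/2$. The function $F(s,\bar s)$ vanishes at the sensors in this disk. If the spacing is at most $1/(240d)$, Lemma 3.1 and (17) bound the coefficients of $T_d$ about the center of the disk. Using (17) again, we obtain
$$|F|\le C_J^m(C_*/J)^dN,\qquad|s|,|t|\le4,$$
with an absolute constant $C_*\ge8$. Fix $J=2C_*$.

For $s\in\partial E_0$ and $\bar t\in\partial E_0$, inequality (15) gives $|W|\ge e^{-Cm}$. Therefore $|U(s,t)|\le C^m2^{-d}N$ there. Integrate over the positively oriented boundaries of $E_0$ and of its complex conjugate. By the residue theorem,
$$\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint U(s,t)\,s^{a+\lambda-1}t^{b+\lambda-1}ds\,dt=\binom{a+\lambda-1}{a}\binom{b+\lambda-1}{b}\tau_0(x^a\bar x^b).$$
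Taking the maximum over $a,b\le\lambda M$ gives $N\le C^m2^{-d}N$.

Let $d$ be a sufficiently large fixed multiple of $m$. Then $d\ge\deg W$ and $C^m2^{-d}<1$, while the spacing requirement holds for small $c$. This contradicts $N>0$. ■

## Appendix D
## Proof of Theorem 4.4

Here norms and distances are taken in $L^2(S)$, and $C'$ denotes constants of the kind allowed in the theorem.

The sources lie outside the closed inner disks. For $t$ at most some $t_0>0$, spread each power $P_j$ uniformly over $S\cap B(\rho_j,t)$. The resulting map $z$ satisfies
$$z\in\bigcap_i\mathcal Y_i,\qquad\|z\|\le C'/t,\qquad\eta:=\max_i\operatorname{dist}(z,\mathcal X_i)\le C'\big(t+(1-\xi)\delta\big).$$

Abbreviate $v=v_i(l)$, $w=w_i(l)$ and $u^+=u_i(l+1)$. The variational inequality for projections gives
$$\|w-z\|^2\le\|v-z\|^2-\|v-w\|^2.$$
Applied with the point $\Pi_{\mathcal X_i}(z)$, it also gives
$$\|u^+-z\|^2\le\|w-z\|^2-\|w-u^+\|^2+2\eta\|w-u^+\|.$$
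With $e_i(l)=\|v-w\|+\|w-u^+\|$, these inequalities imply
$$\|u^+-z\|^2\le\|v-z\|^2-\tfrac14e_i(l)^2+2\eta^2.$$

Double stochasticity gives $\sum_i\|v_i(l)-z\|^2\le\sum_i\|u_i(l)-z\|^2$. Sum over $i$ and $l<k$, take $t=t_0k^{-1/4}$, and apply the Cauchy–Schwarz inequality. This yields
$$\frac1k\sum_{l<k}\sum_ie_i(l)\le C'\varepsilon_k,\qquad\varepsilon_k=k^{-1/4}+(1-\xi)\delta.\tag{18}$$

Since $\|u_i(l+1)-v_i(l)\|\le e_i(l)$, Lemma 2.1 gives
$$\max_{i,j}\|u_i(l)-u_j(l)\|\le C'\Big(\gamma^l+\sum_{l'<l}\gamma^{l-l'}\sum_je_j(l')\Big).$$
By (18), the average of the left side over $l<k$ is at most $C'\varepsilon_k$. Moreover, $v_j(l)$ is within $e_j(l)$ of both $\mathcal Y_j$ and $\mathcal X_j$. Convexity of the distance functions therefore gives
$$\operatorname{dist}(\bar u_i(k),\mathcal Y_j)+\operatorname{dist}(\bar u_i(k),\mathcal X_j)\le C'\varepsilon_k\qquad\text{for all }i,j.$$

Let $\tilde u$ be the positive part of $\bar u_i(k)$, set to zero on all the inner disks. Then
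$$\|\tilde u-\bar u_i(k)\|\le\sum_j\operatorname{dist}(\bar u_i(k),\mathcal Y_j)\le C'\varepsilon_k.$$
The measure $\mu'=\tilde u\,dx$ is admissible in Theorem 4.1. Since $U_{\mu'}(s_j)=\langle\phi_j,\tilde u\rangle$, it satisfies
$$|U_{\mu'}(s_j)-U_\mu(s_j)|\le2\delta+C'\varepsilon_k\qquad\text{for all }j.$$
Inequality (6), together with $|\int f(\tilde u-\bar u_i(k))\,dx|\le C'[f]\varepsilon_k$, completes the proof. ■
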